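# Common random numbers attain the Wasserstein distance, or its rate, only through autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Common random number (CRN) simulation gives an upper bound on the Wasserstein distance between two copies of a Markov chain (MC). Sixta and Rosenthal observed that the chains for which this bound is attained have not been characterized. We characterize them, for every order $1<p<\infty$, among ergodic chains with regular positive transition densities in $\mathbb R^q$. They are the vector autoregressions, up to an increasing change of each coordinate. For no other such chain can Markovian couplings be optimal at two consecutive iterations from all initial values. We then show that, for $p>1$, no Markovian coupling attains even the exponential rate set by an isolated leading eigenvalue, unless the corresponding mode is autoregressive. For a reversible chain, some eigenfunction must evolve as an exact Gaussian AR(1) process. For a Langevin diffusion, the target must have an independent Gaussian coordinate.

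## 1 Introduction

Analytic convergence bounds for Markov chain Monte Carlo are often unavailable. A practical substitute is to simulate two coupled copies of the chain and record their mean distance, which bounds the Wasserstein distance from above [2, 20]. The usual choice is CRN. One writes the MC as an iterated random function (IRF) and gives both copies the same i.i.d. inputs:
$$X_n=f(\theta_n,X_{n-1}),\qquad Y_n=f(\theta_n,Y_{n-1}).$$
To interpret such a simulation, one needs to know whether it measures the true distance, or at least the true rate.

Building on Glasserman and Yao [9], Sixta and Rosenthal [19] prove that for monotone $f$, CRN is the best of the couplings that pair the inputs coordinate by coordinate. They call the resulting minimum the coordinatewise Wasserstein distance (CWD) and show that it can exceed the Wasserstein distance. They also propose rearranging the inputs to improve CRN, and they leave open the characterization of when CRN is optimal.

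CRN and all its rearrangements are Markovian couplings, whose limitations have mostly been studied in total variation. Kuwada [12] and Banerjee and Kendall [1] show that Markovian maximal couplings of diffusions require strong symmetries. Burdzy and Kendall [5] ask when a Markovian coupling attains the spectral gap, and find examples of both outcomes. Particular processes for which all Markovian couplings lose are given in [11, 4]. At order $p=1$, finite monotone chains contract at the spectral rate [17]. For $p>1$, Monmarché [14] studies the synchronous coupling of diffusions and shows that it need not contract.

This paper gives necessary conditions that apply to all Markovian couplings when $p>1$.

- Theorem 4.2 shows that exact optimality holds if and only if the MC is a coordinatewise autoregression. The optimal coupling is then necessarily CRN.
- Theorems 4.5 and 4.6 show that without an autoregressive mode, every Markovian coupling has the wrong exponential rate. This includes monotone chains for which CRN attains the CWD.

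Section 2 contains notation and the established results that we use. Section 3 compares the Wasserstein distance, the best Markovian coupling and the CWD. Section 4 states the main theorems. Section 5 applies them to Gibbs samplers and Langevin diffusions. The longer proofs are in the Appendix.

## 2 Background

### 2.1 Notation and definitions

**Markov chain notation.** The state space $S\subseteq\mathbb R^q$ is open and connected. We write $P$ for the kernel, $P_x=P(x,\cdot)$ and $P^n_x=P^n(x,\cdot)$. Our basic assumption is the following.

> **(A)** Every $P_x$ is equivalent to Lebesgue measure on $S$, and $P$ has a stationary distribution $\pi$.

Under (A), $\pi$ is equivalent to Lebesgue measure, and $P^n_x\to\pi$ in total variation for every $x$ [21]. Smooth means $C^\infty$. The Euclidean norm is $|\cdot|$, and $g_*\mu$ is the pushforward of $\mu$ by $g$.

**Spectral notation.** $P$ acts on complex $L^2(\pi)$, with norm $\|\cdot\|_\pi$. Let $\Pi g=\int g\,d\pi$. The spectral radius $r$ of $P-\Pi$ is the convergence rate of the chain. Let $r_{\rm ess}$ be the essential spectral radius of $P$. For each $s>r_{\rm ess}$, the spectrum in $\{|z|\ge s\}$ consists of finitely many eigenvalues of finite algebraic multiplicity. If $P$ is compact, then $r_{\rm ess}=0$.

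**Wasserstein distance.** As in [19], the cost is $c(x-y)=\sum_i|x_i-y_i|^p$. Let $W_{p,n}(x,y)$ be the infimum of $E[c(X-Y)]^{1/p}$ over all $X\sim P^n_x$ and $Y\sim P^n_y$. A coupling of two copies of the MC is *optimal at iteration $n$* if $(X_n,Y_n)$ attains this infimum.

A set of pairs is *cyclically monotone* if, for any finitely many of its elements $(x_i,y_i)$, permuting the $y_i$ does not decrease $\sum_i c(x_i-y_i)$.

**Markovian coupling.** Let $\mathcal F_n=\sigma(X_j,Y_j:j\le n)$. A coupling is *Markovian* if, given $\mathcal F_n$, the laws of $X_{n+1}$ and $Y_{n+1}$ are $P_{X_n}$ and $P_{Y_n}$. Their joint law may depend on $n$ and on the entire past. Given $\mathcal F_n$, the future is again a Markovian coupling.

### 2.2 Established results

**Proposition 2.1** ([8]; [22, Theorem 5.10]). *Let $1<p<\infty$, and let $\mu,\nu$ be absolutely continuous with finite $p$th moments. Their optimal coupling is unique and is induced by a map. A coupling is optimal if and only if it is concentrated on a cyclically monotone set.*

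**Proposition 2.2** ([16, 10]). *A distance-preserving bijection of a connected Riemannian manifold is smooth. These bijections form a Lie group that acts smoothly, and convergence in this group is pointwise convergence. If $g_k(K)\cap K\neq\emptyset$ for all $k$ and some compact $K$, then $(g_k)$ has a convergent subsequence.*

**Proposition 2.3** ([13]). *Suppose that $\pi$ satisfies the Poincaré inequality $\operatorname{Var}_\pi g\le C_P\int|\nabla g|^2d\pi$. Then the Wasserstein distance of order 2 between $\nu$ and $\pi$ is at most $2\sqrt{C_P}\,\|d\nu/d\pi-1\|_\pi$.*

## 3 Markovian Wasserstein distance

**Definition 3.1.** Let $\widehat W_{p,n}(x,y)$ be the infimum of $E[c(X_n-Y_n)]^{1/p}$ over all Markovian couplings started at $(x,y)$.

This is a bicausal transport problem [15] with a terminal cost. The coupling may be designed for the particular iteration $n$.

The couplings that define the CWD make the input pairs $(\theta_j,\theta_j')$ independent over $j$, so they are Markovian. Hence, for every IRF representation of $P$,
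$$W_{p,n}\ \le\ \widehat W_{p,n}\ \le\ \text{CWD}\ \le\ \text{CRN distance}.\tag{1}$$
The first two quantities depend only on $P$. A gap between them therefore cannot be closed by any change of representation, including the equimeasurable rearrangements of [19].

## 4 Conditions when CRN is an optimal coupling for MCs

### 4.1 Conditions for attaining the Wasserstein distance

**Definition 4.1 (Coordinatewise autoregression).** The MC is a *coordinatewise autoregression* if $S$ is a product of intervals $S_i$ and there are increasing diffeomorphisms $h_i:S_i\to\mathbb R$ such that, with $h(x)=(h_i(x_i))_{i\le q}$,
$$h(X_n)=A\,h(X_{n-1})+\theta_n\tag{2}$$
for a matrix $A$ and i.i.d. vectors $\theta_n$. When $p=2$ the cost is rotation invariant, and we allow any orthonormal coordinates.

We assume that $\{P_x\}$ is a regular statistical model with parameter $x$.

> **(F)** The map $x\mapsto(dP_x/dz)^{1/2}$ is a smooth embedding of $S$ into $L^2(dz)$. If $S\ne\mathbb R^q$, its image is also closed.

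Being an embedding means that the Fisher information is nonsingular and that $x$ is a continuous function of $P_x$.

**Theorem 4.2.** *Let $1<p<\infty$. Assume (A) and (F), and suppose that every $P^n_x$ has a finite $p$th moment. The following are equivalent.*

1. *For some IRF representation, CRN is optimal at every iteration and from all initial values.*
2. *There is an $n\ge1$ such that, from each pair of initial values, some Markovian coupling is optimal at both iterations $n$ and $n+1$.*
3. *The MC is a coordinatewise autoregression.*

*In that case every coupling as in statement 2 agrees, up to iteration $n+1$, with CRN applied to (2).*

The proof is in Section 6.1.

**Remark 4.3.** Optimality at the first iteration alone is not enough, since for $q=1$ the quantile coupling achieves it for every chain.

The stationary distribution is also needed. Consider $(s,t)\mapsto(s+\theta^{(1)},\,t+e^{s}\theta^{(2)})$ with standard normal inputs. Under CRN, each coordinate of $Y_n$ is an increasing function of the same coordinate of $X_n$, so CRN is always optimal. However, the optimal maps between the $P_x$ do not commute, whereas they do for (2).

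### 4.2 Conditions for attaining the convergence rate

For estimating a convergence rate, a subexponential loss in (1) would be harmless. We now show that even this weaker form of optimality requires autoregression. In place of (F) we assume the following.

> **(L)** The map $x\mapsto k_x=dP_x/d\pi$ is smooth from $S$ to $L^2(\pi)$, and $r<1$.

If $\pi$ also satisfies a Poincaré inequality, then Proposition 2.3 and the triangle inequality give
$$\limsup_n W_{p,n}(x,y)^{1/n}\le r\qquad(1\le p\le2).\tag{3}$$

Let $\lambda$ be an eigenvalue with $r_{\rm ess}<|\lambda|<1$. Let $u$ be a vector-valued function whose components form a basis of the eigenspace. We call $u$ the *mode* of $\lambda$. By (L), it has a smooth version with $Pu=\lambda u$ everywhere. Its *residuals* are
$$\xi_n=u(X_n)-\lambda u(X_{n-1}),\qquad n\ge1.$$

**Definition 4.4 (Autoregressive mode).** The mode $u$ is *autoregressive* if there are initial values $x,y$ with $u(x)\ne u(y)$ from which the entire sequence $(\xi_n)_{n\ge1}$ has the same law.

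**Theorem 4.5.** *Assume (A) and (L). Let $u$ be the mode of an eigenvalue with $r_{\rm ess}<|\lambda|<1$. At least one of the following holds.*

1. *For every $p>1$ there is a $\rho>|\lambda|$ such that, whenever $u(x)\ne u(y)$,*
$$\widehat W_{p,n}(x,y)\ge\rho^n\quad\text{for all large }n.$$
2. *The mode $u$ is autoregressive. Moreover, if $q=1$, the residuals are i.i.d. with a law that does not depend on the initial value.*

The proof is in Section 6.2. The next theorem shows how restrictive the second alternative is.

**Theorem 4.6.** *In the setting of Theorem 4.5, suppose that $u$ is autoregressive.*

1. *The closure of $u(S)$ is invariant under a nonzero translation. In particular, $u$ is unbounded.*
2. *If $P$ is reversible, there is a real eigenfunction $w$ with $w_*\pi=N(0,1)$ such that, from every initial value,*
$$w(X_n)=\lambda w(X_{n-1})+\sqrt{1-\lambda^2}\,\zeta_n,\qquad \zeta_n\ \text{i.i.d. }N(0,1).\tag{4}$$

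The proof is in Section 6.3. If $r_{\rm ess}<r$, there is an eigenvalue with $|\lambda|=r$, and we call its mode a *slowest mode*.

**Corollary 4.7.** *Assume (A), (L), $r_{\rm ess}<r$ and a Poincaré inequality. Let $u$ be a slowest mode. Suppose that $u$ is bounded, or that $P$ is reversible and no eigenfunction $w$ with $w_*\pi=N(0,1)$ satisfies (4). Then for each $1<p\le2$ there is a $b>1$ such that, whenever $u(x)\ne u(y)$,*
$$\widehat W_{p,n}(x,y)\ge b^n\,W_{p,n}(x,y)\quad\text{for all large }n.\tag{5}$$

*Proof.* Combine Theorems 4.5 and 4.6 with (3). ∎

For reversible chains on the line, nothing lies between exact optimality and exponential loss.

**Corollary 4.8.** *Let $q=1$ and let $P$ be reversible. Assume (A), (L), $r_{\rm ess}<r$ and a Poincaré inequality, and suppose that $\pi$ has a continuous positive density. Then either CRN, for a suitable IRF, is optimal for all $p,n,x,y$, or the conclusion of Corollary 4.7 holds.*

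*Proof.* If the conclusion of Corollary 4.7 fails, some $w$ with $w_*\pi=N(0,1)$ satisfies (4). If $w'(z)=0$, then $\pi(|w-w(z)|\le\epsilon)$ is at least of order $\sqrt\epsilon$, which is impossible for a normal law. So $w$ or $-w$ is an increasing diffeomorphism onto $\mathbb R$. Under CRN for (4), $Y_n$ is an increasing function of $X_n$, and this coupling is optimal. ∎

**Remark 4.9 (Scope).** For $q\ge2$, attaining the rate can constrain only the slowest modes. For example, CRN attains the rate for the product of (4) with any chain whose own CRN contracts faster. We do not claim that an autoregressive mode is sufficient when $q\ge2$. The theorems do not cover kernels with atoms or rates in the essential spectrum, and $\rho$ is not explicit.

## 5 Examples

### 5.1 Autoregressive processes in $\mathbb R^q$

Let $X_n=AX_{n-1}+\theta_n$. For normal inputs and nonnegative $A$, [19] shows that CRN attains the CWD. Since $Y_n-X_n$ is deterministic under CRN, Jensen's inequality shows that CRN attains $W_{p,n}$ itself, for every $A$ and every input law. By Theorem 4.2, this example and its coordinatewise transforms are the only ones satisfying (A) and (F).

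### 5.2 Gibbs samplers on a box

Let $\pi$ have a smooth positive density on a closed bounded box, and let $P$ be one sweep of the systematic scan Gibbs sampler. The transition density is smooth, and is bounded above and away from zero. So (A) and (L) hold, $P$ is compact, and all modes are bounded. The Poincaré inequality follows by comparison with the uniform law.

Thus (5) holds for *every* such target with $r>0$.

### 5.3 Beta-binomial Gibbs sampler

From $x\in(0,1)$, draw $j\sim\mathrm{Binomial}(N,x)$ and then $X_1\sim\mathrm{Beta}(j+1,N-j+1)$. The stationary law is uniform, and the transition density is a positive polynomial on $(0,1)^2$. Here $r=N/(N+2)$, with slowest mode $u(x)=x-\frac12$ [7].

The quantile IRF is increasing in both arguments, so CRN attains the CWD for all $p$ and $n$ [19]. It also preserves order, which gives
$$E|X_n-Y_n|=r^n|x-y|=W_{1,n}(x,y).$$
Since $u$ is bounded, Corollary 4.7 shows that for $1<p\le2$ and $x\neq y$ the CWD exceeds $W_{p,n}(x,y)$ by an exponential factor. In particular, Theorem 4.5 does not extend to $p=1$.

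### 5.4 Langevin diffusions

Let $dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t$ on $\mathbb R^q$, with $V$ smooth and $e^{-V}$ integrable. The generator is $\mathcal L=\Delta-\nabla V\cdot\nabla$. Suppose that its spectral gap $\gamma>0$ lies below the essential spectrum of $-\mathcal L$. By Proposition 2.3, the Wasserstein distance of order 2 between two copies is $O(e^{-\gamma t})$.

**Proposition 5.1.** *Suppose that for some $p>1$ and all $x,y$, the diffusion observed at integer times has $\liminf_n\widehat W_{p,n}(x,y)^{1/n}\le e^{-\gamma}$. Then, after a rotation and a translation,*
$$V(x)=\tfrac{\gamma}{2}x_1^2+V_1(x_2,\dots,x_q).$$

*Proof.* The kernel $P=e^{\mathcal L}$ is reversible and satisfies (A). Every $\mathcal L^jP$ is bounded on $L^2(\pi)$, so elliptic regularity gives (L). By Theorems 4.5 and 4.6, some eigenfunction $w$ satisfies (4) with $\lambda=e^{-\gamma}$. Then $w^2-1$ is an eigenfunction of $P$ with eigenvalue $\lambda^2$. Hence
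$$\mathcal Lw=-\gamma w,\qquad \mathcal L(w^2-1)=-2\gamma(w^2-1),$$
and together these give $|\nabla w|^2=\gamma$.

The gradient flow of $w$ therefore exists for all real times. Along it, the Hessian $H$ of $w$ solves $H'=-H^2$. A nonzero symmetric solution blows up in one time direction, so $H=0$ and $w$ is affine. In suitable coordinates $w=\sqrt\gamma\,x_1$, and $\mathcal Lw=-\gamma w$ reads $\partial_1V=\gamma x_1$. ∎

Cheng and Zhou [6] obtain such a splitting when $\nabla^2V\ge\gamma I$, in which case the synchronous coupling contracts pathwise at rate $\gamma$. Proposition 5.1 needs no convexity, and it allows any Markovian coupling and any subexponential loss.

## 6 Appendix

### 6.1 Proof of Theorem 4.2

Under CRN for (2), $h(Y_n)=h(X_n)+A^n(h(y)-h(x))$. Each coordinate of $Y_n$ is then an increasing function of the same coordinate of $X_n$, so each term of the cost is minimized. Thus statement 3 implies statement 1, which implies statement 2.

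Assume statement 2. Deriving isometries from an optimal Markovian coupling follows the strategy of [12, 1]. Here the isometries are those of the Fisher metric.

**Notation.** Give the absolutely continuous laws on $S$ the Hellinger distance, and let $\mathcal P=\{P_w:w\in S\}$. A *transformation* is a Borel bijection between conull subsets of $S$ that preserves null sets in both directions. Pushforward by a transformation preserves the Hellinger distance.

Let $I$ be the isometry group of the Riemannian metric induced on $S$ by the embedding in (F). A bijection of $S$ that preserves the Hellinger distances between the $P_w$ preserves lengths of curves, so it belongs to $I$. Call $g\in I$ *optimal* if its graph is cyclically monotone. This is a closed condition.

Proposition 2.2 has two consequences.

- **(a)** If $g_k\in I$ and both $(\mu_k)$ and $((g_k)_*\mu_k)$ are tight in $S$, then $(g_k)$ has a convergent subsequence. Indeed, some compact set has mass above $1/2$ under all of these laws.
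- **(b)** If $g_k\to g$ in $I$ and $\mu$ is absolutely continuous, then $(g_k)_*\mu\to g_*\mu$ in total variation, since the convergence is locally $C^1$.

**Step 1: the coupling is deterministic.** Fix $x,y$ and a coupling as in statement 2. We claim that there are transformations $g_1,\dots,g_{n+1}$ with $Y_j=g_j(X_j)$ and
$$(g_1)_*P_x=P_y,\qquad (g_{j+1})_*P_w=P_{g_j(w)}\quad\text{for a.e. }w,\ 1\le j\le n.\tag{6}$$

Proposition 2.1, applied in both directions, gives $g_{n+1}$. Given $g_{j+1}$, conditioning on $\mathcal F_j$ gives $P_{Y_j}=(g_{j+1})_*P_{X_j}$ almost surely. By (F), each of $X_j,Y_j$ is a Borel function of the other. For $j\ge1$ both have laws equivalent to Lebesgue measure, and this defines $g_j$. The case $j=0$ is the first identity in (6).

The graphs of $g_n$ and $g_{n+1}$ are cyclically monotone outside null sets.

**Step 2: the maps are isometries.** If $\mathcal P$ is closed, then (6) and density show that $(g_{j+1})_*$ maps $\mathcal P$ onto itself. Each $g_j$ with $j\le n$ then agrees almost everywhere with an element of $I$, and (6) holds for every $w$.

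If $S=\mathbb R^q$, we first prove this for $j=n$. The map $g_n$ is locally bounded on the conull set where it is cyclically monotone. Otherwise there are $w_k\to w$ with $z_k=g_n(w_k)\to\infty$ and $z_k/|z_k|\to\omega$. For any $b$ in that conull set, monotonicity and convexity give
$$O(1)\ge c(w_k-z_k)-c(b-z_k)\ge|z_k|^{p-1}\big(\nabla c(-\omega)\cdot(w-b)+o(1)\big).$$
This fails for a suitable $b$, because $\nabla c(-\omega)\ne0$.

So every $w$ is a limit of points $w_k$ that satisfy (6) and for which $g_n(w_k)$ converges. Hence $(g_{n+1})_*P_w\in\mathcal P$. The same argument applies to the inverse, so $g_n\in I$.

Now, for general $S$, fix $o\in S$. Write $G_y$ and $T_y$ for the maps $g_n$ and $g_{n+1}$ of the pair $(o,y)$, and put $\alpha(y)=G_y(o)$.

The map $y\mapsto G_y$ is continuous. Indeed, if $y_k\to y$, then $(G_{y_k})$ is relatively compact by (a). Each limit point is optimal and sends $P^n_o$ to $P^n_y$, so it equals $G_y$.

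The map $\alpha$ is injective. Indeed, $T_y$ is the optimal map from $P_o$ to $P_{\alpha(y)}$, and it determines $y$ through (6). By invariance of domain, $\alpha$ is open. Also $G_o=\mathrm{id}$, so $\alpha(o)=o$.

Since $o$ was arbitrary, the group of Hellinger isometries of $\mathcal P$ has open orbits, and so it is transitive. A small closed ball of $\mathcal P$ around $P_o$ is compact, so all closed balls of that radius are compact. Thus $\mathcal P$ is complete. It is therefore closed when $S=\mathbb R^q$ too, and the first paragraph of this step always applies.

**Step 3: the optimal maps form a contracting family.** Let $\Gamma=\{g\in I:g_*\mathcal P=\mathcal P\}$, and define $R:\Gamma\to I$ by
$$g_*P_w=P_{R(g)w}.$$
By (b), $\Gamma$ is a closed subgroup and $R$ is a continuous homomorphism. By (a), $R$ is proper.

By (6), $R^{n-1}(G_y)$ sends $P_o$ to $P_y$. So convergence of $G_{y_k}$ in $I$ implies convergence of $y_k$ in $S$. Together with Proposition 2.2, this shows that $\alpha$ is proper. Its image is thus open and closed, and $\alpha$ is a bijection of $S$.

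Define $\beta$ by $(G_y)_*P_o=P_{\beta(y)}$. This makes sense because $\beta(y)=y$ if $n=1$, and $G_y\in\Gamma$ if $n\ge2$. The map $\beta$ is continuous by (b), injective by uniqueness of optimal maps, and proper by (a). So it too is a bijection of $S$.

Put $y'=\beta^{-1}(\alpha(y))$. Both $T_y$ and $G_{y'}$ are the optimal map from $P_o$ to $P_{\alpha(y)}$, so they agree almost everywhere. Hence $G_{y'}\in\Gamma$ and $R(G_{y'})=G_y$. Therefore $R$ restricts to a bijection of $\mathcal E=\{G_y:y\in S\}$. Let $\varphi$ be its inverse.

For $g\in\mathcal E$ and any law $\mu$, we have $\varphi(g)_*(\mu P)=(g_*\mu)P$. It follows that
$$\varphi^k(g)_*\pi=(g_*\pi)P^k\to\pi.$$
By (a) and (b), the sequence $\varphi^k(g)$ is relatively compact, and each limit point $\bar g$ is optimal and preserves $\pi$. Cyclic monotonicity along an orbit of $\bar g$ gives
$$\sum_{i<m}c(\bar g^iz-\bar g^{i+1}z)\le c(z-\bar g^mz).$$
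By Poincaré recurrence, the right side has lower limit $0$ for almost every $z$. Thus $\bar g=\mathrm{id}$, and
$$\varphi^k(g)\to\mathrm{id}\quad\text{for every }g\in\mathcal E.\tag{7}$$

**Step 4: $\mathcal E$ is a nilpotent group.** This step uses standard arguments on contracting automorphisms and nilpotent isometry groups [18, 24].

Let $\mathcal G$ be the closed subgroup generated by $\mathcal E$. It is a connected Lie group. Since $R$ is proper and $R(\mathcal E)=\mathcal E$, we have $R(\mathcal G)=\mathcal G$. So $dR$ is an automorphism of the Lie algebra of $\mathcal G$. Put
$$A=(dR)^{-1},\qquad\mathfrak n=\{v:A^kv\to0\}.$$
On the subalgebra $\mathfrak n$ we have $A^k=O(s^k)$ for some $s<1$. A bracket of $d$ elements therefore decays under $A^k$ like $s^{dk}$. As $A$ is invertible, such brackets vanish for large $d$. So $\mathfrak n$ is nilpotent, and $N=\exp\mathfrak n$ is a connected Lie subgroup.

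Let $g\in\mathcal E$. By (7), $\varphi^k(g)=\exp v_k$ for large $k$, with $v_k\to0$. Local injectivity of $\exp$ gives $v_{k+1}=Av_k$ for large $k$. Thus $v_k\in\mathfrak n$ and $g=\exp(A^{-k}v_k)\in N$. Hence $\mathcal E\subseteq N$, and $N$ is transitive.

Suppose that $g\in N$ fixes a point. On $\mathfrak n$, the map $\mathrm{Ad}(g)$ is unipotent. Its powers are bounded because stabilizers in $I$ are compact, so it is the identity. Thus $g$ is central in $N$, and by transitivity it fixes every point.

So $N$ acts simply transitively. Since $\alpha$ is onto, $N=\mathcal E$. In particular, *every element of $N$ is optimal*. We regard $\mathfrak n$ as an algebra of vector fields on $S$. For each $z$, the evaluation $v\mapsto v(z)$ is a linear bijection onto $\mathbb R^q$.

**Step 5: the Jacobians are diagonal.** Let $g\in N$. Apply cyclic monotonicity to finer and finer partitions of a smooth loop, in both orientations. This gives
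$$\oint\nabla c(z-g(z))\cdot dz=0.\tag{8}$$

First let $p=2$. By (8), every $Dg(z)$ is symmetric. We use the commutation argument familiar from compatible transport maps (compare [3]). For $g,g'\in N$, the matrix
$$Dg(o)\,Dg'(o)^{-1}=D(gg'^{-1})(g'o)$$
is symmetric, so $Dg(o)$ and $Dg'(o)$ commute. Choose an orthonormal basis that diagonalizes all the $Dg(o)$. The same identity and transitivity show that every $Dg(z)$ is diagonal in this basis.

Now let $p\ne2$. Fix $z$ and $i\ne j$. Take $v\in\mathfrak n$ with all coordinates of $v(z)$ nonzero, and let $g=\exp(tv)$ for small $t>0$. The form in (8) is smooth near $z$, hence closed there. Equating its mixed derivatives, dividing by $t^{p-1}$ and letting $t\to0$ gives
$$|v_i(z)|^{p-2}\,\partial_jv_i(z)=|v_j(z)|^{p-2}\,\partial_iv_j(z).$$
The two derivatives are linear functions of $v(z)\in\mathbb R^q$, and they have the same sign on a dense set. So either both vanish identically, or they are nonzero and positively proportional. The second case would make $|v_i(z)/v_j(z)|^{p-2}$ constant on an open set of vectors, which is false.

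In both cases $Dv$ is diagonal for every $v\in\mathfrak n$.

**Step 6: conclusion.** On a small box, $v_i$ depends only on $z_i$. The fields $v_i(z_i)\partial_i$, $v\in\mathfrak n$, form a nilpotent Lie algebra on an interval. After shrinking the box, this algebra contains a nowhere vanishing field $b$.

A field on an interval that commutes with $b$ is a constant multiple of $b$. The centre of a nonzero nilpotent algebra is nonzero, so $b$ is central, and the algebra is $\mathbb Rb$. Hence the subspace $\{v\in\mathfrak n:v_i(z)=0\}$ is locally constant in $z$, and so constant on $S$.

Choose $v^{(i)}\in\mathfrak n$ with $v^{(i)}(o)=e_i$. Then $v^{(i)}=a_i\partial_i$, where $a_i>0$ and $\partial_ja_i=0$ for $j\neq i$. These fields commute. The map
$$\Psi(t)=\exp\Big(\sum_it_iv^{(i)}\Big)(o)$$
sends $\mathbb R^q$ onto $S$ and satisfies $\partial_i\Psi=a_i(\Psi)e_i$. So $\Psi$ is a product of increasing diffeomorphisms, and $S$ is a product of intervals.

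In the coordinates $h=\Psi^{-1}$, the group $N$ consists of the translations. The map $\varphi$ sends translation by $t$ to translation by $At$. The identity $\varphi(g)_*P_w=P_{gw}$ now says that the law of $h(X_1)-Ah(X_0)$ does not depend on $X_0$. This is (2).

Finally, for any pair $(x,y)$, the map $g_{n+1}$ is the optimal map from $P_o$ to some $P_w$. Since $\beta$ is onto, it belongs to $N$. By (6), each $g_j$ is then the translation by $A^j(h(y)-h(x))$, which is CRN. ∎

### 6.2 Proof of Theorem 4.5

Under every Markovian coupling,
$$D_j=\lambda^{-j}\big(u(Y_j)-u(X_j)\big)$$
is a martingale. Eigenfunctions are also used to test couplings in [5]. We show that, unless the second alternative holds, this martingale must fluctuate by a fixed fraction of its size. For $p>1$ these fluctuations compound.

Let $\mathcal J$ consist of the real and imaginary parts of the finite-dimensional characteristic functions of $(\xi_n)$, viewed as functions of the initial value $x$. Each such characteristic function is a smooth function of $u(x)$ times $Pg(x)$ for some bounded $g$. By (L), every $J\in\mathcal J$ is smooth.

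Let $V(x)$ be the span of the differentials $dJ(x)$, $J\in\mathcal J$. Let $U(x)$ be the span of $V(x)$ and the real and imaginary parts of the components of $du(x)$. Put
$$d=\max_x\dim U(x)\ge1,\qquad O=\{x:\dim U(x)=d\}.$$
The set $O$ is open.

**Lemma 6.1.** *If $V(x)\ne U(x)$ for every $x\in O$, then the second alternative of Theorem 4.5 holds.*

*Proof.* Choose $x\in O$ that maximizes $\dim V(x)$ over $O$. Choose functions in $\mathcal J$ whose differentials form a basis of $V(x)$. By maximality, their differentials span $V$ near $x$. So every $J\in\mathcal J$ is constant on their local level set through $x$.

This level set is a submanifold whose tangent space at $x$ is the annihilator of $V(x)$. Since $U(x)\ne V(x)$, the function $u$ is not constant on it. As $\mathcal J$ determines the law of the residuals, $u$ is autoregressive.

If $q=1$, then $V=0$ on $O$ and $U=0$ outside $O$. Every $J$ is then constant on $S$, and the Markov property makes the residuals i.i.d. ∎

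**Lemma 6.2.** *Suppose that $V(x_0)=U(x_0)$ for some $x_0\in O$, and let $K\subset S$ be compact. There is an $\epsilon\in(0,1]$ such that, for all large $\ell$, every Markovian coupling started in $K\times K$ satisfies*
$$E|D_\ell-D_0|\ge\epsilon|D_0|.$$

*Proof.* Choose $J=(J_1,\dots,J_d)$ from $\mathcal J$ with rank $d$ at $x_0$. Wherever $J$ has rank $d$, its differentials span $U$. Near any such point, $u$ is therefore a smooth function of $J$.

Let $B_0$ be the set of $x$ for which $J(x)$ is a regular value of $J:S\to\mathbb R^d$. Since $J$ is a submersion near $x_0$, Sard's theorem gives $a=\pi(B_0)>0$. Fix a compact $K'\subset S$ with $\pi(S\setminus K')<a/4$. For $i\ge1$, let $B_i$ be the closed set of those $x\in S$ for which
$$|u(y)-u(x)|\le i\,|J(y)-J(x)|\quad\text{whenever }y\in K'\text{ and }|u(y)-u(x)|<1/i.\tag{9}$$

These sets increase with $i$, and they cover $B_0$. Suppose instead that $x\in B_0$ lies in none of them. Then points $y_i$ violating (9) accumulate at some $y\in K'$ with $u(y)=u(x)$ and $J(y)=J(x)$. This $y$ is a regular point of $J$. So $u$ is a Lipschitz function of $J$ near $y$, which contradicts the choice of the $y_i$.

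Fix $i$ with $\pi(B_i)>3a/4$. By (L), $P^j_x\to\pi$ in total variation, uniformly for $x\in K$. We can therefore fix $j$ so large that, for every coupling started in $K\times K$,
$$\Pr(X_j\in B_i,\ Y_j\in K')\ge a/4\qquad\text{and}\qquad 2|\lambda|^j|D_0|<1/i.$$

On the event $\{X_j\in B_i,\,Y_j\in K'\}$ there are two cases. Either $|D_j-D_0|\ge|D_0|/2$, or $|D_0|/2\le|D_j|\le2|D_0|$ and (9) applies. In both cases
$$\tfrac12|D_0|\le|D_j-D_0|+i|\lambda|^{-j}|J(Y_j)-J(X_j)|.\tag{10}$$

For some $s$, $J$ is the expectation of a Lipschitz function of the first $s$ residuals. The residuals of the two copies at time $t$ differ by $\lambda^t(D_t-D_{t-1})$. Conditioning on $\mathcal F_j$ gives
$$E|J(Y_j)-J(X_j)|\le C\sum_{t=j+1}^{j+s}E|D_t-D_{t-1}|.$$
Since $D$ is a martingale, $E|D_t-D_0|$ is nondecreasing in $t$. Integrating (10) over the event above gives
$$\tfrac a8|D_0|\le C'E|D_\ell-D_0|\quad\text{for all }\ell\ge j+s.\qquad∎$$

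**Lemma 6.3.** *For $s>1$ and $\epsilon>0$ there is a $\delta>0$ with the following property. If a random vector $Z$ has mean $z$ and $E|Z-z|\ge\epsilon|z|$, then $E|Z|^s\ge(1+\delta)|z|^s$.*

*Proof.* By scaling and rotation, we may take $z$ to be a fixed unit vector in a real Euclidean space. The function $\Phi(v)=|v|^s-1-s\,z\cdot(v-z)$ is convex and nonnegative, and it vanishes only at $z$. So for some $\eta>0$, $\Phi(v)\ge\eta|v-z|$ whenever $|v-z|\ge\epsilon/2$. Thus $\Phi(v)\ge\eta(|v-z|-\epsilon/2)$ for all $v$, and $E|Z|^s-1=E\Phi(Z)\ge\eta\epsilon/2$. ∎

*Proof of Theorem 4.5.* By Lemma 6.1, we may assume the hypothesis of Lemma 6.2. Fix $1<s<p$ and $x,y$ with $u(x)\neq u(y)$. No constant below depends on $n$ or on the coupling. Only the constants denoted $C$ may depend on $(x,y)$.

**Step 1: the copies often lie in a compact set.** Let $\chi=\exp(\mathbf 1_{S\setminus K})$. The operator $g\mapsto P^\ell(\chi g)$ on $L^2(\pi)$ has norm at most $\|\chi\|_\pi+e\|P^\ell-\Pi\|$. Choose a compact $K$, and then $\ell$, so that this is at most $e^{1/8}$ and Lemma 6.2 applies. Since $k_x\in L^2(\pi)$,
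$$E\exp\big(\#\{1\le i\le m:X_{i\ell}\notin K\}\big)\le Ce^{m/8},$$
and the same holds for $Y$.

Let $N_m$ count the indices $0\le i<m$ with $(X_{i\ell},Y_{i\ell})\in K\times K$. Markov's inequality, applied to each copy at level $m/4$, gives
$$\Pr(N_m<m/2-1)\le Ce^{-m/8}.\tag{11}$$

**Step 2: replacing $u$ by a Lipschitz function.** The spectral projection of $P$ for $\{|z|\ge|\lambda|\}$ has finite rank. So it maps the dense subspace $C_c^\infty(S)$ onto its range. Choose a vector-valued $g\in C_c^\infty(S)$ whose projection is $u$. Then
$$\|P^j(g-u)\|_\pi\le C\vartheta^j\quad\text{for some }0<\vartheta<|\lambda|.$$

Fix $n$ and a Markovian coupling, and consider the bounded martingale
$$Z_j=\lambda^{-n}\big(P^{n-j}g(Y_j)-P^{n-j}g(X_j)\big),\qquad0\le j\le n.$$
Replacing $g$ by $u$ in this formula gives $D_j$. In particular, $Z_0\to u(y)-u(x)$ as $n\to\infty$.

Choose $\kappa\in(0,1)$ with $\vartheta^{1-\kappa}<|\lambda|$, and put $m=\lfloor\kappa n/\ell\rfloor$. Let $j=i\ell$ with $i<m$. Since $\sup_{w\in K}\|k_w\|_\pi<\infty$, on the event $(X_j,Y_j)\in K\times K$ we have
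$$|Z_j-D_j|\le\tau,\qquad E\big[|Z_{j+\ell}-D_{j+\ell}|\,\big|\,\mathcal F_j\big]\le\tau.$$
Here $\tau=C|\lambda|^{-n}\vartheta^{(1-\kappa)n}$ is exponentially small in $n$.

**Step 3: the fluctuations compound.** On the same event, Lemma 6.2 gives
$$E\big[|Z_{j+\ell}-Z_j|\,\big|\,\mathcal F_j\big]\ge\epsilon|Z_j|-3\tau.$$
If $|Z_j|\ge6\tau/\epsilon$, apply Lemma 6.3 with $\epsilon/2$. Otherwise apply Jensen's inequality. In either case
$$E\big[|Z_{j+\ell}|^s\,\big|\,\mathcal F_j\big]\ge(1+\delta)|Z_j|^s-\delta(6\tau/\epsilon)^s.$$
Outside that event, Jensen's inequality still gives the lower bound $|Z_j|^s$. Iterating over the $m$ blocks,
$$E\big[|Z_{m\ell}|^s(1+\delta)^{-N_m}\big]\ge|Z_0|^s-m\delta(6\tau/\epsilon)^s.\tag{12}$$
The right side tends to $|u(y)-u(x)|^s>0$.

By Hölder's inequality, the martingale property and (11), the left side of (12) is at most
$$E\big[|Z_n|^p\big]^{s/p}\,E\big[(1+\delta)^{-pN_m/(p-s)}\big]^{1-s/p}\le Ce^{-\eta n}E\big[|Z_n|^p\big]^{s/p}$$
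for some $\eta>0$. Since $g$ is Lipschitz, $|Z_n|\le C|\lambda|^{-n}|X_n-Y_n|$. Thus, for all large $n$ and every Markovian coupling,
$$E\big[|X_n-Y_n|^p\big]^{1/p}\ge C^{-1}\big(|\lambda|e^{\eta/s}\big)^n.$$
The first alternative follows for any $\rho$ strictly between $|\lambda|$ and $|\lambda|e^{\eta/s}$. ∎

### 6.3 Proof of Theorem 4.6

Take $x,y$ as in Definition 4.4 and put $t=u(y)-u(x)\neq0$. Since $u(X_n)=\lambda^nu(X_0)+\sum_{j\le n}\lambda^{n-j}\xi_j$,
$$\big(u(X_n)\big)_{n\ge0}\text{ from }y\quad\text{has the law of}\quad\big(u(X_n)+\lambda^nt\big)_{n\ge0}\text{ from }x.\tag{13}$$

**Part 1.** By (A), both $u_*P_x$ and $u_*P_y$ have the closure of $u(S)$ as their support. By (13), the second law is the translate of the first by $\lambda t$.

**Part 2.** For linear processes with i.i.d. inputs, the link between reversibility and normality is due to Weiss [23]. Our residuals are not yet known to be independent, so we argue through a Stein-type identity.

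By reversibility, $\lambda$ is real. A change of basis preserves Definition 4.4, so we may take the components of $u$ to be real and orthonormal. Put $w=u\cdot t/|t|$. The projection of $k_y-k_x$ onto the eigenspace is $\lambda\,t\cdot u=\lambda|t|w$.

Fix $l\in\{1,2\}$ and $a,b\in\mathbb R$. Define
$$\eta_l=w(X_l)-\lambda^lw(X_0),\qquad F(z)=E\big[e^{iaw(X_0)+ib\eta_l}\,\big|\,X_0=z\big].$$
By (13), $P^nF(y)=e^{ia\lambda^n|t|}P^nF(x)$. Therefore
$$\lambda^{-n}\int(k_y-k_x)\,P^{n-1}F\,d\pi=\lambda^{-n}\big(P^nF(y)-P^nF(x)\big)\longrightarrow ia|t|\int F\,d\pi.$$

By the spectral theorem, the left side equals $\sum_\mu c_\mu(\mu/\lambda)^n+o(1)$. The sum is over the finitely many eigenvalues with $|\mu|\ge|\lambda|$, and $c_\lambda=|t|\int wF\,d\pi$. Such a sum converges only if $c_\mu=0$ for all $\mu\ne\lambda$. Hence
$$\int wF\,d\pi=ia\int F\,d\pi.$$

Let $\phi(a,b)=\int F\,d\pi$ be the characteristic function of $(w(X_0),\eta_l)$ in stationarity. The last identity reads $\partial_a\phi=-a\phi$, so
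$$\phi(a,b)=e^{-a^2/2}\phi(0,b).$$
Thus $w(X_0)$ is standard normal and independent of $\eta_l$. Since $w(X_l)$ is also standard normal, $\eta_l\sim N(0,1-\lambda^{2l})$.

Let $Q$ be the kernel on $\mathbb R$ of the autoregression (4). We have shown that in stationarity $(w(X_0),w(X_l))$ has the same law as under $Q$, for $l=1,2$. Both $P$ and $Q$ are self-adjoint. So for bounded continuous real $\psi$, with inner products taken under $N(0,1)$,
$$\|P(\psi\circ w)-(Q\psi)\circ w\|_\pi^2=\langle\psi,Q^2\psi\rangle-2\langle Q\psi,Q\psi\rangle+\langle Q\psi,Q\psi\rangle=0.$$
Both functions are continuous, so they agree everywhere on $S$. Hence, from every state $z$, the law of $w(X_1)$ is $N(\lambda w(z),1-\lambda^2)$. The Markov property gives (4). ∎
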